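# Exact Momentum Limits for the Multi-Update Block Heavy Ball Algorithm under Asynchronous Computations

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much momentum a block-based heavy ball algorithm tolerates when each computation consists of $m$ local updates. The objective is smooth and strongly convex. Agents compute in any order and after arbitrarily long pauses, but with current data. When they compute one at a time on unconstrained problems, we prove a dichotomy for every $m$. Below the step size up to which a mechanical energy cannot increase over a computation, the algorithm converges exponentially. Above it, round robin order has a periodic orbit on some problem. For the double update, with step $\gamma$, momentum $\lambda$ and block smoothness $L$, the convergent region is $\gamma L<\min\{2,1/\lambda-\lambda\}$, up to its boundary. It remains valid under blockwise convex constraints, and its momentum limit is sharp even for scalar, diagonally dominant problems. If agents may compute simultaneously, the sharp limit becomes $\gamma L_f<1-\lambda$, where $L_f$ is the global smoothness constant.**

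## I. Introduction

Parallel optimization algorithms face two kinds of asynchrony: agents compute at uncoordinated times, and their messages arrive late [2]. Hustig-Schultz, Hendrickson, Hale, and Sanfelice [1] gave a version of the heavy ball method [3] that tolerates both. Its distinctive feature is a double update, in which an agent takes two heavy ball steps on its own block before communicating. Convergence is guaranteed for scalar blocks, a $\mu$-diagonally dominant Hessian, and momentum $\lambda<\gamma\mu/2$.

The second update enters [1] as a device for obtaining a max-norm contraction. We ask what it does to the algorithm itself: *does an agent that takes extra private steps tolerate more momentum, or less?* We answer this for asynchronous computations with current data, which is also the regime simulated in [1].

For smooth, strongly convex objectives, the answer depends on whether agents take turns.

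- **One agent at a time, any $m$, no constraints.** Convergence on all problems is decided by the energy balance of a single computation (Theorem 4.2). No more elaborate Lyapunov function can certify a larger step size, and round robin order is already the worst case.
- **One agent at a time, $m=2$.** The limit is $\gamma L<2$ and $\lambda(\lambda+\gamma L)<1$, with or without blockwise constraints (Theorem 4.3). At $\gamma=1/L$, the second update raises the momentum limit from $1/2$ to $(\sqrt5-1)/2$. As $\gamma L\to2$, it raises the limit from $0$ to $\sqrt2-1$. Diagonal dominance is not needed, and assuming it does not raise the momentum limit.
- **Simultaneous computations, $m=2$.** The limit is $\gamma L_f<1-\lambda$ (Theorem 4.4). This is half the step that is safe for a single update.

The double update has been extended to Nesterov's method and to generalized momentum [4], [5], and asynchronous second order Richardson iterations are studied in [6]. These works give sufficient conditions of diagonal dominance type. They allow outdated data, so our results do not subsume theirs. With current data, the standard condition for cyclic block heavy ball with one update is $\gamma L<2(1-\lambda)$ [7]; see [8], [9] for proximal versions. We know of no earlier sharp condition for several updates per block.

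For the centralized method, Goujaud, Taylor, and Dieuleveut [10] constructed cycles on roots of unity. Pasechnyuk-Vilensky and Takáč [11] obtained an exact convergence criterion involving inequalities at all time lags. We borrow rotating orbits, orthogonal sums and separation from these works, and interpolation and duality from performance estimation [12], [13]. For block-smooth functions, the known pairwise interpolation conditions are only necessary [14]. Our main construction avoids this obstacle and turns one energy-gaining computation into a periodic orbit of a whole network.

Section II collects background, and Section III states the problem. Section IV contains the results and their proofs. Section V revisits the example of [1].

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\Pi_X$ for the projection onto a closed convex set $X$. A function is *$a$-smooth* if its gradient is $a$-Lipschitz. We regard $\mathbb C^n$ as a real Euclidean space with imaginary unit $\mathrm i$.

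### B. Properties of Smooth Convex Functions

*Lemma 2.1 (Interpolation [12]):* A finite family $(y_j,g_j,\phi_j)$ consists of points, gradients and values of a convex $a$-smooth function if and only if

$$I_{jl}:=\phi_j-\phi_l-\langle g_l,y_j-y_l\rangle-\tfrac1{2a}|g_j-g_l|^2\ge0\quad\text{for all }j,l. \tag{1}$$

By a linear change of variables, this holds in any norm $|y|_B^2=\langle y,By\rangle$ with $B\succ0$, with gradients measured in $|\cdot|_{B^{-1}}$. Adding $I_{jl}$ and $I_{lj}$ gives cocoercivity: $\langle g_j-g_l,y_j-y_l\rangle\ge|g_j-g_l|^2/a$.

## III. Problem Statement

The variable $x=(x_1,\dots,x_N)$ is split into blocks of arbitrary finite dimensions. It is constrained to $X=X_1\times\dots\times X_N$, where each $X_i$ is nonempty, closed and convex.

Let $\mathcal F_L$ be the class of differentiable, strongly convex functions that are $L$-smooth in each block when the other blocks are fixed. Such functions are $NL$-smooth [15]. We denote the minimizer of $f$ over $X$ by $x^*$.

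*Problem 1:* For $m$ heavy ball updates per computation, find the step sizes $\gamma>0$ and momenta $\lambda\in(0,1)$ that give convergence to $x^*$ for every $f\in\mathcal F_L$, every initial state, and every order of computations. $\triangle$

## IV. Asynchronous, Multi-Update Heavy Ball

### A. Modeling

Agent $i$ stores a position $x_i\in X_i$ and a velocity $v_i$. In a *computation*, it lets $\phi$ be $\gamma f$ as a function of block $i$, with the other blocks frozen at their current values. It sets $y_0=x_i$ and $d_0=v_i$, and for $j=1,\dots,m$ computes

$$y_j=\Pi_{X_i}\big[y_{j-1}+\lambda d_{j-1}-\nabla\phi(y_{j-1})\big],\qquad d_j=y_j-y_{j-1}. \tag{2}$$

Its new state is $(y_m,d_m)$. For $m=2$ this is the update law of [1], with $x_i=z^i_{1,i}$ and $v_i=z^i_{1,i}-z^i_{2,i}$.

A *schedule* is a sequence of sets $S_k$ in which every agent appears infinitely often. At time $k$ the agents in $S_k$ compute from $x(k)$, and the others keep their states. A schedule is *serial* if each $S_k$ is a singleton. Agents that are not coupled by $f$ may be grouped without changing the iterates.

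A *cycle* ends as soon as every agent has computed since the previous cycle ended. As in [1], $\operatorname{ops}(k)$ counts completed cycles. We say that the algorithm *converges exponentially* on a class of schedules if

$$|x(k)-x^*|^2+|v(k)|^2\le C\alpha^{\operatorname{ops}(k)}\big(f(x(0))-f(x^*)+|v(0)|^2\big),$$

where $C$ and $\alpha<1$ are independent of the schedule and the initial state.

*Definition 4.1 (Energy threshold):* A number $a>0$ is *$m$-dissipative* if, for some $c\ge0$, every unconstrained computation (2) with a convex $a$-smooth $\phi$, in any dimension, satisfies

$$\phi(y_m)+c|d_m|^2\le\phi(y_0)+c|d_0|^2. \tag{3}$$

The supremum of these numbers is denoted by $a_m(\lambda)$.

This definition involves a single agent. The proof of Lemma 4.7 shows that testing a given $a$ is a linear matrix inequality of order $m+2$.

### B. Main Results

*Theorem 4.2 (Energy decay or a periodic orbit): Let $m\ge1$, and let there be no constraints.*

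*(a) If $\gamma L<a_m(\lambda)$, the algorithm converges exponentially on serial schedules for every $f\in\mathcal F_L$.*

*(b) If $\gamma L>a_m(\lambda)$, there is an $f\in\mathcal F_L$, with vector blocks, for which the round robin schedule has a nonconstant periodic orbit.*

*Theorem 4.3 (The double update): We have*

$$a_1(\lambda)=2(1-\lambda),\qquad a_2(\lambda)=\min\{2,\ 1/\lambda-\lambda\}.$$

*For $m=2$, the following also hold.*

*(a) If $\gamma L<a_2(\lambda)$, the algorithm converges exponentially on serial schedules for every $f\in\mathcal F_L$ and every $X$.*

*(b) If $\gamma L\le2$ and $\lambda(\lambda+\gamma L)>1$, convergence fails for some serial schedule and initial state on a problem satisfying [1, Assumptions 4.1–4.3]. That is, the blocks are scalar, $X$ is a compact box, and $f$ is $C^2$ with a $\mu$-diagonally dominant Hessian for some $\mu>0$. The diagonal entries of the Hessian are at most $L$.*

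*Theorem 4.4 (Simultaneous computations): Let $m=2$.*

*(a) If $\gamma L_f<1-\lambda$, the algorithm converges exponentially on all schedules for every strongly convex, $L_f$-smooth $f$ and every $X$.*

*(b) If $\gamma L_f>1-\lambda$, the iterates are unbounded for some schedule and initial state on an unconstrained, strongly convex, $L_f$-smooth quadratic with scalar blocks.*

We make no claim about convergence on the boundaries of these regions. In the proofs we replace $f$ by $\gamma f$, so that $\gamma=1$. We write $a$ for $\gamma L$, or for $\gamma L_f$ in the proof of Theorem 4.4.

### C. Convergence

Define the energy and the stationarity gap of agent $i$ by

$$E=f(x)-f(x^*)+c|v|^2,\qquad G_i(x)=\max_{y\in X_i}\big\{-\langle\nabla_if(x),y-x_i\rangle-\tfrac12|y-x_i|^2\big\}\ge0.$$

*Lemma 4.5: Let $f$ be strongly convex and $L_f$-smooth, and let $c,\eta>0$. Suppose that, on a class of schedules, each time step decreases $E$ by at least $\eta\sum_{i\in S_k}(G_i(x)+|v_i|^2)$. Then the algorithm converges exponentially on that class.*

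*Proof:* Let $\mu\le1$ be a strong convexity constant. Let $x,x'\in X$ differ only in a set $J$ of blocks, and put $e=x'-x$. Testing $G_i(x)$ at $x_i+\frac\mu2e_i$ and using strong convexity gives

$$f(x')-f(x)\ge\tfrac\mu4|e|^2-\tfrac2\mu\textstyle\sum_{i\in J}G_i(x). \tag{4}$$

For $i\notin J$, split the quadratic term in $G_i(x)$ into halves. Testing $G_i(x')$ at the midpoint of $x_i$ and $y$, and applying Young's inequality, gives

$$G_i(x)\le2G_i(x')+L_f^2|e|^2. \tag{5}$$

Consider a cycle that starts at $(x,v)$ and decreases $E$ by $\delta$ in total. As in the analysis of random products of projections [16], we induct on the agents that have acted. Number the agents by their first computation in the cycle, and set $\Sigma_j=\sum_{i\le j}(G_i(x)+|v_i|^2)$.

Let $x'$ be the point from which agent $j+1$ first computes. Only agents $1,\dots,j$ can have changed state, and $E$ has not increased. Hence $f(x')\le f(x)+c\sum_{i\le j}|v_i|^2$, and (4) gives $|x'-x|^2\le C_1\Sigma_j$. By (5),

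$$\Sigma_{j+1}\le(1+L_f^2C_1)\Sigma_j+2\delta/\eta .$$

Thus $\Sigma_N\le C_2\delta$, with $C_2$ independent of the schedule. Taking $x'=x^*$ in (4) gives $E\le(2/\mu+c)\Sigma_N$. Each cycle therefore removes a fixed fraction of $E$. Finally, $E\ge\frac\mu2|x-x^*|^2+c|v|^2$. ∎

The constant $C_2$ in this proof grows exponentially with $N$; we do not optimize the rate.

For a computation (2), put $p_j=-\nabla\phi(y_{j-1})$ and define $n_j$ by

$$p_j=d_j-\lambda d_{j-1}+n_j.$$

The projection property gives $\langle n_j,y_j-y\rangle\ge0$ for all $y\in X_i$. In particular,

$$\langle n_j,d_j\rangle\ge0,\qquad G_i(x)\le\tfrac12|d_1-\lambda d_0|^2+\langle n_1,d_1\rangle. \tag{6}$$

We also have the classical identity

$$\langle p_j,d_j\rangle+\tfrac\lambda2\big(|d_{j-1}|^2-|d_j|^2\big)=(1-\lambda)|d_j|^2+\tfrac\lambda2|d_j-d_{j-1}|^2+\langle n_j,d_j\rangle. \tag{7}$$

With the descent lemma, (7) gives $a_1\ge2(1-\lambda)$. With (6), it also verifies Lemma 4.5 for $m=1$ and $c=\lambda/2$. This holds on serial schedules when $\gamma L<2(1-\lambda)$, and on all schedules when $\gamma L_f<2(1-\lambda)$.

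The next lemma shows that the same energy decreases over two steps in a strictly larger region.

*Lemma 4.6 (Two-step energy inequality): Let $\bar a=\min\{2,1/\lambda-\lambda\}$. There is an $s\ge0$, depending only on $\lambda$, with the following property. For every convex $a$-smooth $\phi$, every $X_i$, and $w=(d_1-sd_2)/(1+s)$,*

$$\begin{aligned}&\phi(y_0)-\phi(y_2)+\tfrac\lambda2\big(|d_0|^2-|d_2|^2\big)\\&\qquad\ge\tfrac{\bar a-a}2\big(|w|^2+|d_2|^2\big)+\tfrac\lambda2|d_0-w|^2+\tfrac{1}{1+s}\langle n_1,d_1\rangle.\end{aligned} \tag{8}$$

*Proof:* Let $\tau=\min\{\lambda,(1-\lambda)^2/(2\lambda)\}$, so that $\bar a=2+2\tau-2\lambda$. On $s\ge0$, the function $2s(1-\lambda-\lambda s)$ starts at $0$ and has maximum $(1-\lambda)^2/(2\lambda)$. Choose $s$ so that its value is $\tau$.

Apply (1) to $y_0,y_1$ and the descent lemma to $y_1,y_2$. Young's inequality then gives

$$\begin{aligned}\phi(y_0)-\phi(y_2)&\ge\langle p_2,d_1+d_2\rangle+\tfrac1{2a}|p_1-p_2|^2-\tfrac a2|d_2|^2\\&\ge\langle p_1,w\rangle+\langle p_2,d_1+d_2-w\rangle-\tfrac a2\big(|w|^2+|d_2|^2\big).\end{aligned}$$

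Substitute $p_j=d_j-\lambda d_{j-1}+n_j$. Since $\langle n_1,d_2\rangle\le0$, we have $\langle n_1,w\rangle\ge\langle n_1,d_1\rangle/(1+s)$. Moreover,

$$d_1+d_2-w=(y_2-y_1)+\tfrac s{1+s}(y_2-y_0),$$

so the term containing $n_2$ is nonnegative.

Put $u=d_1-w=s(w+d_2)$. The remaining parts of the two inner products add up to

$$|w|^2+|d_2|^2-\lambda\langle w,d_0+d_2\rangle+(1-\lambda)\langle u,w+d_2\rangle-\lambda|u|^2.$$

The last two terms equal $\frac\tau2|w+d_2|^2$. Adding $\frac\lambda2(|d_0|^2-|d_2|^2)-\frac a2(|w|^2+|d_2|^2)$ gives exactly

$$\tfrac{\bar a-a}2\big(|w|^2+|d_2|^2\big)+\tfrac\lambda2|d_0-w|^2+\tfrac{\lambda-\tau}2|w-d_2|^2 .$$

Since $\tau\le\lambda$, this proves (8). ∎

*Proof of Theorem 4.3, except (b):* Lemma 4.6 gives $a_2\ge\bar a$. For $a<\bar a$, the right side of (8) controls $|d_0|^2+|d_1|^2+\langle n_1,d_1\rangle$. Part (a) then follows from (6) and Lemma 4.5.

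For the upper bounds, note that a computation with $|d_m|=|d_0|$ and $\phi(y_m)>\phi(y_0)$ violates (3) for every $c$. Three scalar examples suffice.

1. For $m=1$, take $\phi=\frac a2y^2-(1-\lambda)y$, $y_0=0$ and $d_0=1$. Then $d_1=1$, and $\phi$ increases if $a>2(1-\lambda)$.

2. For $m=2$ and $a\lambda>p:=1-\lambda^2$, take
$$\phi(y)=\tfrac a2\operatorname{dist}\big(y,[p/a,1]\big)^2,\qquad y_0=0,\quad d_0=\lambda. \tag{9}$$
Then $d_1=1$ and $d_2=\lambda$, and $\phi$ increases by $(a^2\lambda^2-p^2)/(2a)>0$.

3. For $m=2$ and $a>2$, choose $h\le a$ with $2<h<\lambda+1/\lambda$, and let $\beta=1+\lambda^2-\lambda h>0$. Take $\phi=\frac h2y^2$, $y_0=1$ and $d_0=h(1+\lambda-h)/\beta$. Then $d_2=-d_0$ and $y_2=1+h(h-2)/\beta>1$. ∎

For scalar blocks, part (a) needs its hypotheses only on $X$, because $\phi$ can be extended affinely outside $X_i$. It therefore covers every problem of [1], with $L$ the largest diagonal Hessian entry on $X$.

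*Proof of Theorem 4.4(a):* By the descent lemma, a time step decreases $f$ by at least the sum, over the computing agents, of $\langle p_1,d_1+d_2\rangle-\frac a2|d_1+d_2|^2$. Cocoercivity gives

$$\langle p_1-p_2,d_2\rangle\ge\tfrac1a|p_1-p_2|^2-\langle p_1-p_2,d_1-d_2\rangle\ge-\tfrac a4|d_1-d_2|^2.$$

Now add (7) for $j=1,2$. With $c=\lambda/2$, each computing agent decreases $E$ by at least

$$(1-\lambda-a)\big(|d_1|^2+|d_2|^2\big)+\tfrac\lambda2|d_1-d_0|^2+\langle n_1,d_1\rangle .$$

The result follows from (6) and Lemma 4.5. ∎

For general $m$, we must show that (3) is strict below the threshold.

*Lemma 4.7: Let $m\ge2$, and let $a'>a$ be $m$-dissipative with constant $c$. Then $c>0$. Moreover, for each $\mu>0$ there is an $\eta>0$ such that every unconstrained computation with a $\mu$-strongly convex, $a$-smooth $\phi$ satisfies (3) with slack at least $\eta(|d_0|^2+|\nabla\phi(y_0)|^2)$.*

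*Proof:* A large uphill velocity increases a linear $\phi$, so $c>0$.

Consider arbitrary vectors $d_0,g_0,\dots,g_m$ and numbers $\phi_0,\dots,\phi_m$. Set $y_0=0$, $d_j=\lambda d_{j-1}-g_{j-1}$ and $y_j=y_{j-1}+d_j$. Define $I_{jl}$ by (1) with constant $a'$, and let

$$D=\phi_0-\phi_m+c\big(|d_0|^2-|d_m|^2\big).$$

By Lemma 2.1, $D\ge0$ whenever all $I_{jl}\ge0$. These quantities are linear in the values and in the Gram matrix of the vectors. Slater's condition holds: take $\phi=\frac\epsilon2|y|^2$ with $\epsilon$ small and $d_0\ne0$. Lagrange duality therefore gives $\nu_{jl}\ge0$ such that, for all data,

$$D\ge\textstyle\sum_{j\ne l}\nu_{jl}I_{jl}. \tag{10}$$

Join $j$ and $l$ whenever $\nu_{jl}+\nu_{lj}>0$. We claim that this graph is connected. Otherwise, let $J\neq\emptyset$ be the set of indices not connected to $0$. Take $d_0=0$ and a vector $g\ne0$. Put $(g_j,\phi_j)=(g,\langle g,y_j\rangle+t)$ for $j\in J$, and $(g_j,\phi_j)=(0,0)$ for $j\notin J$. The right side of (10) then vanishes.

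If $m\in J$, then $D<0$ for large $t$. If $m\notin J$, then $d_m=-g\sum_{j\in J}\lambda^{m-1-j}\ne0$, and again $D<0$. Both cases contradict (10).

For the functions in the statement,

$$I_{jl}\ge\tfrac{\mu^2}2\big(\tfrac1a-\tfrac1{a'}\big)|y_j-y_l|^2 .$$

By connectedness, $D$ controls $|d_1|^2+|d_2|^2$. This controls $g_0$ and $d_0$, because $g_1=\lambda d_1-d_2$, $|g_0-g_1|\le a|d_1|$ and $\lambda d_0=d_1+g_0$. ∎

Without constraints, $G_i=\frac12|\nabla_if|^2$. Lemmas 4.5 and 4.7 thus prove Theorem 4.2(a) for $m\ge2$. The case $m=1$ follows from (7) and $a_1=2(1-\lambda)$.

### D. Periodic Orbits

We first turn a failure of (3) into a computation that merely rotates the agent's state.

*Lemma 4.8: Let $a>a_m(\lambda)$. There are $b<a$, a strongly convex $b$-smooth $\Phi$ on some $\mathbb C^n$, and a root of unity $\rho=e^{\mathrm i\omega}$ with $0<\omega<\pi$, for which some unconstrained computation has distinct points $y_0,\dots,y_m$ and satisfies*

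$$y_m=\rho y_0,\qquad d_m=\rho d_0,\qquad \Phi(y_m)=\Phi(y_0).$$

*Proof:* Fix $a'\in(a_m,a)$ and write $\Delta=\phi(y_m)-\phi(y_0)$. Computations can be rescaled, by $\phi\mapsto t^2\phi(\cdot/t)$, and placed in orthogonal direct sum. These operations preserve convexity and the smoothness constant. They produce all nonnegative combinations of the tuples

$$\big(\Delta,\ |d_0|^2,\ |d_m|^2,\ \langle d_0,d_m\rangle\big).$$

In particular, the pairs $(\Delta,|d_m|^2-|d_0|^2)$ arising from convex $a'$-smooth functions form a convex cone.

Suppose this cone missed the open positive quadrant. Separation would give $c_0\Delta+c_1(|d_m|^2-|d_0|^2)\le0$ for some nonzero $(c_0,c_1)\ge0$. A linear $\phi$ accelerates an agent from rest, so $c_0>0$. Then $a'$ would be $m$-dissipative, which it is not.

Hence some computation has $\Delta>0$ and $|d_m|>|d_0|$. Adding $\frac\epsilon2|y|^2$ to its function, with $\epsilon$ small, preserves these inequalities and keeps the smoothness constant below $a$.

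We use three scalar computations with $\phi=\frac\epsilon2y^2-py$, $y_0=0$ and $\epsilon$ small:

- (A) $p=0$ and $d_0=1$, so that $\Delta\ge0$ and $0<d_m<1$.
- (B) $d_0=d_m=1$, with $\Delta<0$ and $y_0<y_1<\dots<y_m$.
- (C) $d_0=-1$ and $d_m=1$, with $\Delta<0$.

At $\epsilon=0$, the choice $p=1-\lambda$ gives (B). For (C) at $\epsilon=0$, the required $p$ is positive, and $d_j$ is a concave sequence from $-1$ to $1$. Thus $y_m=\sum_{j\ge1}d_j\ge1$ and $\Delta<0$. Both examples persist for small $\epsilon$, because $d_m$ is affine in $p$ with nonzero slope.

Add a multiple of (A) to obtain $|d_m|=|d_0|>0$, with $\Delta$ still positive. Next add small positive multiples of (B) and (C), keeping $\Delta>0$, so that the angle $\omega$ between $d_0$ and $d_m$ is a rational multiple of $\pi$ in $(0,\pi)$. Finally add (B) and (C) in the ratio $(1+\cos\omega):(1-\cos\omega)$, which preserves $\omega$, until $\Delta=0$. The component (B) makes the points distinct.

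Add a coordinate at rest if the dimension is odd. Identify the space isometrically with $\mathbb C^n$ so that $d_m=\rho d_0$. Since $\rho\ne1$, a translation achieves $y_m=\rho y_0$. ∎

*Proof of Theorem 4.2(b):* Take the data of Lemma 4.8, and let $T$ be the order of $\rho$. Put $d=y_m-y_0$ and $\bar y=(y_0+y_m)/2$. Fix $\eta>0$ such that $\Phi$ is $2\eta$-strongly convex and $b+3\eta\le a$.

We use $N$ agents, numbered $0,\dots,N-1$, each with block $\mathbb C^n$. All constants below are independent of $N$, which will be large. Define

$$U(x_0,\dots,x_{N-1})=(\rho x_{N-1},x_0,\dots,x_{N-2}),\qquad \xi_j=(y_j,y_0,\dots,y_0).$$

The map $U$ is an isometry with $U^{NT}=I$ and $U\xi_0=\xi_m$. We construct $f$ so that the round robin iterates are $U^t\xi_0$.

*Step 1: A quadratic that is stiff along the orbit but soft in each block.* Let $\omega_+=\omega$ and $\omega_-=\omega-2\pi$. Put

$$\zeta_\pm=e^{\mathrm i\omega_\pm/N},\qquad \ell_\pm(x)=\textstyle\sum_r\zeta_\pm^rx_r.$$

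Since $\zeta_\pm^N=\rho$, we have $\ell_\pm(Ux)=\zeta_\pm\ell_\pm(x)$. Summing a geometric series gives

$$\ell_\pm(y,y_0,\dots,y_0)=y-y_0+\frac d{\zeta_\pm-1}=y-\bar y-\frac{\mathrm i}2\cot\Big(\frac{\omega_\pm}{2N}\Big)d. \tag{11}$$

The two cotangents have opposite signs. Choose weights $\theta_\pm>0$ with sum one that make their weighted sum zero. These weights have positive limits as $N\to\infty$. Define

$$Q(x)=\tfrac12\langle x,Ax\rangle=\tfrac\eta2\big(|x|^2+\theta_+|\ell_+(x)|^2+\theta_-|\ell_-(x)|^2\big).$$

Then $Q\circ U=Q$, $A\succeq\eta I$, and the diagonal blocks of $A$ equal $2\eta I$. By (11),

$$Q(y,y_0,\dots,y_0)=\tfrac\eta2\big(|y|^2+|y-\bar y|^2\big)+\text{const}.$$

Set $\Psi(y)=\Phi(y)-\frac\eta2(|y|^2+|y-\bar y|^2)$. This function is convex and $b$-smooth, and $\Psi(y_m)=\Psi(y_0)$.

*Step 2: Nearly interpolable data.* For $0\le j<m$ and $t$ modulo $NT$, assign to the point $U^t\xi_j$ the value $\Psi(y_j)$ and the slope $U^tg_j$, where

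$$g_j=(\nabla\Psi(y_j),h_1,\dots,h_{N-1}),\qquad h_r=\big(1-\tfrac rN\big)\nabla\Psi(y_0)+\tfrac rN\rho^{-1}\nabla\Psi(y_m).$$

For two such triples $(x,g,F)$ and $(x',g',F')$, put $e=x'-x$. We claim that, for large $N$,

$$I:=F'-F-\langle g,e\rangle-\tfrac1{2b}|g'-g|^2\ge-\tfrac14Q(e). \tag{12}$$

By invariance under $U$, we may assume that the points are $\xi_j$ and $U^k\xi_l$, in either order, with $0\le k\le NT/2$. If $k=0$, then $I\ge0$ by (1) for $\Psi$.

If $1\le k<N$, then $U^k\xi_l=(y_m,\dots,y_m,y_l,y_0,\dots,y_0)$, with $y_l$ in block $k$. Both assigned values agree with the convex $b$-smooth function $\sum_{r\le k}\Psi(x_r)-k\Psi(y_0)$. In each block $r\le k$, both assigned slopes are within $O(k/N)$ of its gradients. In each other block, the two points coincide and the two slopes differ by $O(k/N)$. Comparison with (1) for this function gives $I\ge-Ck^2/N$.

If $k\ge N$, the same bound holds. Indeed, every block of every point and slope is bounded, so $I\ge-CN$.

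It remains to show that $Q(e)\ge c'k^2$ for some $c'>0$ and all $k\ge1$. By (11),

$$|\ell_\pm(e)|\ge\frac{N|d|}{2\pi}\,\big|e^{\mathrm i\omega_\pm k/N}-1\big|-O(1).$$

The function $\sigma\mapsto|e^{\mathrm i\omega_+\sigma}-1|+|e^{\mathrm i\omega_-\sigma}-1|$ vanishes only when $\sigma$ is an integer with $\rho^\sigma=1$. On $[0,T/2]$ its only zero is $0$, where its slope is positive. It is therefore bounded below there by a positive multiple of $\sigma$.

This proves the bound for all $k$ above some constant $k_0$. For $1\le k\le k_0<N$, block $0$ of $e$ is $\pm(y_m-y_j)\ne0$, and $Q(e)\ge\frac\eta2|e|^2$ suffices. Hence (12) holds for large $N$.

*Step 3: Interpolation.* Let $B=bI+A$. We have

$$\tfrac12\big|g'-g+\tfrac12Ae\big|_{B^{-1}}^2\le\tfrac1{2b}|g'-g|^2+\tfrac12\big|\tfrac12Ae\big|_{A^{-1}}^2=\tfrac1{2b}|g'-g|^2+\tfrac14Q(e).$$

Together with (12), this shows that the triples $(x,\ g+\frac12Ax,\ F+\frac12Q(x))$ satisfy (1) with constant one in the norm $|\cdot|_B$. Let $\tilde f$ be an interpolant given by Lemma 2.1, and set $f=\tilde f+\frac12Q$.

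The function $f$ is strongly convex. It satisfies the descent inequality with the matrix $B+\frac12A$, whose diagonal blocks are $(b+3\eta)I$. Hence $f\in\mathcal F_a$.

Moreover, $\nabla f(U^t\xi_j)=U^t(g_j+A\xi_j)$, and block $0$ of $g_j+A\xi_j$ is $\nabla\Phi(y_j)$. Start at $x=\xi_0$ with every velocity equal to $d_0$. Each round robin computation then reproduces a rotated copy of the computation in Lemma 4.8, and so applies $U$ to both $x$ and $v$. The orbit is periodic, and it is nonconstant because $d\ne0$. ∎

### E. Counterexamples with Scalar Blocks

Diagonal dominance requires a different construction. Leaf agents harvest the energy gain in (9) and use it to drag a slow hub back and forth against a restoring force.

*Proof of Theorem 4.3(b):*

*Step 1: A leaf.* Take the function in (9), with $a$ replaced by a slightly smaller number that still exceeds $1/\lambda-\lambda$. Mollify it and add a small quadratic. This gives a smooth $\Phi$ with $0<\epsilon\le\Phi''\le b<a$ and $\Phi''=b$ outside a compact set. Translate so that $\Phi'(0)=0$, and let $y_\circ$ be the translated starting point of (9). For a small enough perturbation, $p:=-\Phi'(y_\circ)>0$, so $y_\circ<0$.

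For computations starting at $y_\circ$, the map $V:d_0\mapsto d_2$ has derivative $\lambda(\lambda-\Phi'')$. Its modulus is at most $\lambda(2-\lambda)<1$, so $V$ is a contraction. For a small enough perturbation, its fixed point $\bar v$ is positive, and the computation from $(y_\circ,\bar v)$ increases $\Phi$ by some $\Delta>0$.

The iterates $v_j=V^j(0)$ satisfy $|v_j-\bar v|\le\bar v$, so they are nonnegative. The displacements $s_j=\lambda v_j+p+v_{j+1}$ are therefore bounded and at least $p$. Also,

$$\Phi(y_\circ+s_j)-\Phi(y_\circ)\to\Delta. \tag{13}$$

A single agent minimizing $\Phi$ has bounded iterates. This is because $\Phi'(y)-by$ is bounded and $z^2-(1+\lambda-b)z+\lambda$ is Schur stable. If one such trajectory does not converge to rest at $0$, then $N=1$ and a large interval $X$ prove the theorem.

We may therefore assume that the rest state is globally attractive. It is also locally exponentially stable, by linearization. Hence it attracts compact sets uniformly.

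*Step 2: Force on a hub.* For now, let $w$ be a position that we move at will. Leaf $i$ computes with the function $\Phi_i(\cdot-w)$. For *ordinary* leaves $\Phi_i=\Phi$, and for equally many *mirror* leaves $\Phi_i(y)=\Phi(-y)$. Define the force

$$F=-Kw+\textstyle\sum_i\Phi_i'(x_i-w).$$

Release an ordinary leaf at rest with offset $x_i-w=0$. Move $w$ to the right, and let the leaf compute whenever its offset reaches $y_\circ$. Let $P(u)$ be its force after $w$ has advanced by $u$.

The offset falls at unit speed and jumps by $s_0,s_1,\dots$. The integral of $P$ between two consecutive jumps is the left side of (13). Thus, for some $g>0$, we have $\int_0^uP\ge2gu-C$, while the variation of $P$ on $[0,u]$ is $O(1+u)$. Comparing with Riemann sums, for a small fixed $h>0$,

$$\textstyle h\sum_{0\le jh\le u}P(u-jh)\ge gu-C'\quad\text{for all }u\ge0,$$

with either one-sided value at the jumps.

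Set $K=g/h$, and choose $W>0$ with $KW\ge C'/h+3$. Move $w$ from $-W$ to $W$, releasing one ordinary leaf at each of the positions $-W,-W+h,\dots$. This fixes the number of leaves. If all unreleased leaves, including the mirror leaves, are held at rest at zero offset, then $F\ge3$ throughout.

*Step 3: A repeatable plan.* A *plan* is a finite list of instructions "leaf $i$ computes" and "move $w$ to $w'$". It is *admissible* from a state of the leaves if $F>1$ along every rightward move and $F<-1$ along every leftward move.

In Step 2, each released leaf computes at finitely many positions of $w$. Keep these positions fixed. The force then depends continuously on the states at release, uniformly along the route. Hence $F>2$ as long as the unreleased leaves stay within some distance $\delta$ of rest at zero offset during the moves.

To ensure this, move $w$ in increments of at most $\delta/2$. After each increment, let every unreleased leaf compute until it is within $\delta/2$ of rest. This gives a plan that is admissible from the state with all leaves at rest at $-W$. By continuity, the same plan is admissible from a closed ball $\mathcal B$ around that state.

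Let $\mathcal B'$ be the image of $\mathcal B$ under negating all states and exchanging ordinary and mirror leaves. With $w=W$, append enough computations by every leaf to send $\mathcal B$ into the interior of $\mathcal B'$. Uniform attraction makes this possible. Then append the mirror image of the whole plan. The result is admissible from $\mathcal B$, returns $w$ to $-W$, and maps $\mathcal B$ into its interior.

*Step 4: Realizing the hub.* Introduce $M$ further agents $w_1,\dots,w_M$, and set

$$f=\frac1M\sum_{j=1}^M\Big[\frac K2w_j^2+\sum_i\Phi_i(x_i-w_j)\Big]+\frac1{2M}\sum_ix_i^2 .$$

The Hessian is diagonally dominant with margin $\mu=\min\{1,K\}/M$. Its diagonal entries are at most $b+1/M$ for the leaves and $O(1/M)$ for the hub agents. They are therefore at most $a$ for large $M$.

The hub agents are not coupled to each other. If they start in the same state and compute in turn, they keep a common position $w$ and velocity $v$. Each of their updates is

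$$v^+=\lambda v+F/M,\qquad w^+=w+v^+.$$

The leaves compute as in the plan, with an extra gradient term $x_i/M$.

Let $\bar F$ bound $|F|$ on a compact neighborhood of all configurations that the plan visits from $\mathcal B$. On that neighborhood, the bound $|v|\le\bar v_M:=\bar F/((1-\lambda)M)$ is preserved.

To execute a rightward move, let the hub agents compute until $w\ge w'$. Near the planned segment $F\ge1/2$, so the displacement after $j$ updates is at least $j/(2M)-O(1/M)$. The hub therefore retreats by at most $O(1/M)$, reaches the target in finitely many steps, and overshoots by at most $2\bar v_M$. Leftward moves are symmetric.

Start with the leaves in $\mathcal B$, $|w+W|\le2\bar v_M$ and $|v|\le\bar v_M$. By induction along the finite plan, the execution approaches the planned one as $M\to\infty$, uniformly over these initial states. For large $M$ it therefore ends in the same set of states, and it can be repeated forever.

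Every agent computes in each repetition, and $w$ alternates between neighborhoods of $-W$ and $W$. All iterates, including the intermediate ones, are bounded. On a large enough box $X$, the projections are never active. ∎

*Proof of Theorem 4.4(b):* Fix $h$ with $1-\lambda<h<a$. Take $K$ groups of $n$ scalar agents, with group means $\bar x_0,\dots,\bar x_{K-1}$ and overall mean $\bar x$. Let

$$f=\tfrac{hn}2\textstyle\sum_r(\bar x_r-\bar x)^2+\tfrac1{2n}|x|^2 .$$

Its Hessian is $I/n$ plus $h$ times an orthogonal projection. Thus $f$ is $a$-smooth for large $n$, and its diagonal entries tend to zero.

The groups compute in round robin order, with the members of each group computing simultaneously. We seek $\sigma>1$ and $v$ with the following property. If every member of group $r$ has state $\sigma^r(1,v)$, then a computation takes the members of group $0$ to $\sigma^K(1,v)$. By linearity and symmetry, the iterates then grow like $\sigma^k$.

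In the limit $n\to\infty$, both updates of group $0$ use the same force

$$p=h\Big(\tfrac1K\textstyle\sum_r\sigma^r-1\Big).$$

Put $z=\sigma^K$. The velocity condition $zv=\lambda^2v+(1+\lambda)p$ determines $v$. The position condition becomes

$$R(\sigma):=\Big(2+\lambda+\frac{\lambda(1+\lambda)^2}{z-\lambda^2}\Big)\frac p{z-1}=1 .$$

As $\sigma\downarrow1$, we have $R(\sigma)\to\frac h{1-\lambda}\cdot\frac{K-1}K$, which exceeds one for large $K$. As $\sigma\to\infty$, we have $R(\sigma)\to0$. So $R-1$ has strictly opposite signs at two fixed points $1<\sigma_1<\sigma_2$.

For finite $n$, the corresponding function is continuous on $[\sigma_1,\sigma_2]$ and converges to $R$ there. It therefore equals one at some $\sigma>1$ when $n$ is large. ∎

## V. Numerical Example

We evaluate the bounds on the ten-agent example of [1, Section V], which uses $\gamma=0.3$. Its Hessian is $0.8I-0.02\,\mathbf 1\mathbf 1^\top$, so $L=0.78$ and $L_f=0.8$. With the value $\mu=1/2$ used there, the guarantee of [1] is $\lambda<0.075$.

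The experiments in [1] use random computation times and a communication rate of one. In that regime, Theorem 4.4 guarantees convergence for every $\lambda\in(0,0.76)$ and every schedule. If the agents take turns, Theorem 4.3 extends this to $\lambda(\lambda+0.234)<1$, which includes $\lambda=0.88$. Unlike the bound of [1], neither limit shrinks with $\mu$.

## VI. Conclusion

For smooth, strongly convex problems and computations with current data, the second heavy ball update enlarges the safe parameter region when agents take turns. It shrinks the region when they may act simultaneously. For any number of updates, the serial threshold on unconstrained problems is the energy threshold of one computation. Closed forms for $a_m$ with $m\ge3$, the effect of constraints for those $m$, and sharp rates remain open.
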